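# On Configuration Error Maps for Almost-Global Tracking on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine which closed manifolds carry a global configuration error map once a compact factor may be adjoined. We call an error map regular if it vanishes exactly on the diagonal and its first transport map is everywhere invertible. No symmetry in its two arguments is imposed. For a closed connected $n$-manifold $M$, we prove that $M\times Z$ has a regular error map for some closed $Z$ if and only if $M$ is a stably parallelizable H-space. One can then take $Z=SO(2^{n+2})\times S^1$. For a fully actuated simple mechanical system (SMS) on $M$, this gives autonomous error dynamics and almost-global asymptotic tracking (AGAT), in the extended state space, of smooth references with bounded velocity. For an exotic torus of dimension at least five, $Z$ can be neither omitted nor taken to be a torus. For a family of principal bundles over spheres no factor is needed, although one member of the family is not homotopy equivalent to any homogeneous space of a compact Lie group.

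## I. Introduction

A standard way to solve a tracking problem is to turn it into a stabilization problem for an error. Koditschek [2] showed that a damped SMS whose potential is a navigation function converges to the minimum from almost every initial state. The control law of Bullo and Murray [3] tracks locally on any Riemannian manifold. On a Lie group, the group operation supplies an error to which Koditschek's theorem applies, and AGAT follows [4].

Nayak and Banavar [1] replace the group operation by a configuration error map $E:M\times M\to M$. Their control solves a linear equation whose coefficient is the transport map $\mathrm d_1E$. Welde and Kumar [5] point out that the solvability of this equation is left open. They obtain AGAT on homogeneous Riemannian manifolds with a different error, which depends on a lift of the reference trajectory to a transitive group.

A controller may have internal degrees of freedom, such as a simulated rigid body. Its configuration manifold $Z$ is then a design choice, and the method of [1] is applied on the compact manifold $M\times Z$. We therefore ask: *for which $M$ can a compact $Z$ be chosen so that $M\times Z$ has a configuration error map with invertible $\mathrm d_1E$?*

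Necessary conditions are known in another language. Manifolds with such a map are the smooth counterparts of the "suitable" manifolds of Fadell and Neuwirth [6] and Brown [7], and they are parallelizable H-spaces. The classical examples are Lie groups, $S^7$, $\mathbb{RP}^7$ and their products. There are many other finite H-spaces [8]–[10], and every finite loop space is homotopy equivalent to a closed parallelizable manifold [11]. These results give translations that are homotopy equivalences. The control law needs translations that are diffeomorphisms.

Our contribution is to show that the classical necessary conditions become sufficient after adjoining a compact Lie group that depends only on $\dim M$. Adjoining a Euclidean space to turn homotopy equivalences into diffeomorphisms is an idea of Mazur [12], but it loses compactness. We recover compactness by a form of the wrapping construction of [13], [14], which introduces a large sphere as a factor. A large sphere is not an H-space, so this alone cannot give an error map. The main step is to lift the diffeomorphisms from the sphere to its rotation group, for which we use the Kahn–Priddy theorem [15]. To our knowledge, the resulting characterization is new. We do not classify the manifolds for which $Z$ can be omitted, but we show that this property depends on the smooth structure and does not require homogeneity.

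Section II fixes terminology and records the facts we use from stable homotopy theory. Section III proves the characterization, and Section IV derives the tracking control. Section V constructs error maps without an extra factor. The last section treats examples.

## II. Preliminaries

Manifolds are smooth and connected. A closed manifold is compact and has no boundary. We write $\simeq$ for homotopy of maps and for homotopy equivalence of spaces.

### A. SMS and configuration error maps

A fully actuated SMS on a closed Riemannian manifold $Q$ is given by
$$\nabla_{\dot\gamma}\dot\gamma=u, \tag{1}$$
where $\nabla$ is the Riemannian connection and $u\in T_\gamma Q$ is the control. For $E:Q\times Q\to Q$, the partial derivatives $\mathrm d_1E$ and $\mathrm d_2E$ are the transport maps of [1].

**Definition 1.** A smooth map $E:Q\times Q\to Q$ is a *regular error map* if, for some $q_0\in Q$,

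1. $E(q,r)=q_0$ if and only if $q=r$, and
2. $\mathrm d_1E(q,r)$ is invertible for all $(q,r)$.

The first condition says that zero error means exact tracking. The second says that the control can assign any acceleration to the error. Together they make $E(\cdot,r)$ a one-sheeted covering. Thus a regular error map is the same thing as a smooth family of diffeomorphisms $L_r=E(\cdot,r)^{-1}$ with $L_r(q_0)=r$.

In [1], the composite of $E$ with the navigation function is also required to be symmetric. The stability argument does not use this, and we do not require it.

**Definition 2.** A space $M$ is an *H-space* if there are a continuous map $\mu:M\times M\to M$ and a point $y_0$ with $\mu(y_0,\cdot)\simeq\mathrm{id}\simeq\mu(\cdot,y_0)$. A manifold $M$ is *stably parallelizable* if $TM\oplus\mathbb R$ is trivial.

If a closed manifold $M$ is an H-space, then $(x,y)\mapsto(x,\mu(x,y))$ is a homotopy equivalence on each fibre of the first projection. By Dold's theorem it has a fibre homotopy inverse. Hence there is $\lambda:M\times M\to M$ such that, as maps of $(x,y)$,
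$$\lambda(x,\mu(x,y))\simeq y\simeq\mu(x,\lambda(x,y)). \tag{2}$$

### B. Stable homotopy

We write $\{X,Y\}$ for the group of stable homotopy classes, and $X_+$ for $X$ with a disjoint base point. Let $\xi$ be the tautological line bundle over $\mathbb{RP}^j$. For $a\in\mathbb Z$, let $P_a^{a+j}$ be the Thom spectrum of $a\xi$, which has one cell in each dimension from $a$ to $a+j$. For $a\ge0$ we use the same symbol for the Thom space. We need four known facts.

**(F1)** (Freudenthal) If $V$ is a $(k-1)$-connected complex and $X$ is a finite complex with $\dim X\le 2k-2$, then two maps $X\to V$ that agree in $\{X_+,V\}$ are homotopic.

**(F2)** (James [16]) The inclusion $S^k=SO(k+1)/SO(k)\to SO(k+j+1)/SO(k)$ factors, up to homotopy, through the bottom cell inclusion $S^k\to P_k^{k+j}$.

**(F3)** (James periodicity [16], [17]) Let $\varphi(j)$ count the integers in $[1,j]$ congruent to $0,1,2$ or $4$ modulo $8$. If $2^{\varphi(j)}$ divides $N$, then $N\xi$ is stably trivial over $\mathbb{RP}^j$. Consequently $P_{N-1}^{N-1+j}\simeq\Sigma^NP_{-1}^{j-1}$ stably, compatibly with the bottom cells.

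**(F4)** (Kahn–Priddy [15]; see also [18, §1.5]) In the cofibre sequence
$$S^{-1}\to P_{-1}^\infty\to P_0^\infty\xrightarrow{\ t\ }S^0,$$
the map $t$ is, up to sign, the transfer. It has degree $\pm2$ on the bottom cell. After localization at $2$, the map $\Omega^\infty t$ between base point components has a right homotopy inverse.

## III. Error Maps on an Extended Configuration Manifold

In this section we (a) reduce Definition 1 to a homotopy condition, (b) realize the multiplication of $M$ by embeddings of a tube, (c) turn these into diffeomorphisms of a closed manifold, and (d) lift the diffeomorphisms to $M\times SO(N)\times S^1$.

**Lemma 1.** *Let $Q$ be closed and let $\Phi_x$, $x\in Q$, be a smooth family of diffeomorphisms of $Q$. If $x\mapsto\Phi_x(q_0)$ is a homotopy equivalence, then $Q$ has a regular error map.*

*Proof.* Choose a smooth homotopy inverse $g$ and a smooth homotopy $c$ with $c(0,r)=\Phi_{g(r)}(q_0)$ and $c(1,r)=r$. Embed $Q$ in a Euclidean space, and let $\Pi_q$ be the orthogonal projection onto $T_qQ$. Let $\Theta_r$ be the time-one map of
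$$\dot q=\Pi_q\big(\partial_tc(t,r)\big).$$
The curve $c(\cdot,r)$ solves this equation. Hence $L_r=\Theta_r\circ\Phi_{g(r)}$ is a smooth family of diffeomorphisms with $L_r(q_0)=r$. ∎

### A. Embeddings of a tube

Let $M$ be a closed stably parallelizable $n$-manifold, and let $N\ge2n+2$. Put $W=M\times D^N$, with projection $p:W\to M$. Fix a trivialization of $TM\oplus\mathbb R^N$, and hence of $TW$.

By a *family* we mean embeddings $\phi_x:W\to\operatorname{int}W$ depending smoothly on $x\in M$. Its *symbol* is the map
$$M\times M\to M\times GL(n+N),\qquad (x,y)\mapsto\big(p\phi_x(y,0),\ \mathrm d\phi_x(y,0)\big).$$
The next lemma is a parametrized form of the tubular neighbourhood argument underlying [12].

**Lemma 2.** *Every map $M\times M\to M\times GL(n+N)$ is homotopic to the symbol of a family. Two families with homotopic symbols are isotopic through families.*

*Proof.* Let $(f,A)$ be the given map. Fix an embedding $\iota:M\to\operatorname{int}D^N$. Then $j_x(y)=(f(x,y),\iota(y))$ embeds $M$ in $\operatorname{int}W$ for every $x$.

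Both $\mathrm dj_x(y)$ and $A(x,y)|_{T_yM}$ are linear injections $T_yM\to\mathbb R^{n+N}$. The space of such injections is $(N-1)$-connected, so these two fields of injections over $M\times M$ are homotopic. Restriction to $T_yM$ is a fibration from $GL(n+N)$ to this space. We may therefore deform $A$ until $A|_{TM}=\mathrm dj$. The map
$$(y,v)\mapsto\exp_{j_x(y)}\big(A(x,y)(0,v)\big) \tag{3}$$
is injective on $M\times0$ and has derivative $A$ there. By compactness, it is an embedding on $|v|\le\epsilon$ for some $\epsilon>0$ independent of $x$. Precomposing with $v\mapsto\epsilon v$ gives the required family.

Now suppose that $\phi^0$ and $\phi^1$ have homotopic symbols. Their restrictions to $M\times0$ are joined by a homotopy $j_{x,t}:M\to\operatorname{int}W$. There are $n+1$ parameters, and $2n+(n+1)<\dim W$. By general position we may take every $j_{x,t}$ to be an embedding, keeping the ends fixed. Since $2n+1\le N-1$, the preceding argument deforms the homotopy $A_t$ of derivatives, relative to its ends, until $A_t|_{TM}=\mathrm dj_{x,t}$. Formula (3) now gives an isotopy of a thin tube.

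At $t=0,1$, the map (3) and $\phi^t_x$ have the same value and derivative along $M\times0$. So does their geodesic interpolation, which therefore consists of embeddings on a thinner tube. Finally, each $\phi^t$ is isotopic to its composite with $v\mapsto\epsilon v$. Joining these isotopies proves the claim. ∎

### B. From embeddings to diffeomorphisms

**Lemma 3.** *Suppose in addition that $M$ is an H-space, and let $B=M\times S^{N-1}\times S^1$. There are a point $b_0\in B$ and a smooth family $F_x$, $x\in M$, of diffeomorphisms of $B$ such that the $M$-component of $x\mapsto F_x(b_0)$ is homotopic to the identity.*

*Proof.* For an embedding $\phi:W\to\operatorname{int}W$, put
$$K_\phi=\bigcap_{j\ge0}\phi^j(W),\qquad \mathcal H(\phi)=(W\setminus K_\phi)/(w\sim\phi(w)).$$
Equivalently, $\mathcal H(\phi)$ is the compact manifold $W\setminus\phi(\operatorname{int}W)$ with $\partial W$ glued to $\phi(\partial W)$ by $\phi$. It is a closed manifold, and the quotient map from $\operatorname{int}W\setminus K_\phi$ is a surjective local diffeomorphism. For $\theta(y,v)=(y,v/2)$ we have $\mathcal H(\theta)=B$.

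If $\phi$ depends smoothly on a parameter in a compact manifold, the same construction gives a proper submersion onto that manifold. By Ehresmann's theorem it is a smooth fibre bundle.

By Lemma 2, choose families $\alpha$ and $\beta$ with symbols homotopic to $(\mu,I)$ and $(\lambda,I)$. By (2) and the chain rule, the symbols of $\beta_x\alpha_x$ and $\alpha_x\beta_x$ are homotopic to $(x,y)\mapsto(y,I)$. So is the symbol of the constant family $\theta$. Lemma 2 gives isotopies from both composite families to $\theta$.

These isotopies define two bundles over $M\times[0,1]$. Lifting $\partial_t$ and integrating, we obtain diffeomorphisms
$$T_x:\mathcal H(\beta_x\alpha_x)\to B,\qquad T'_x:\mathcal H(\alpha_x\beta_x)\to B,$$
smooth in $x$. For any continuous section $s$ of the first bundle, $x\mapsto T_xs(x,0)$ is homotopic to $x\mapsto s(x,1)$. The same holds for $T'$ and the second bundle.

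The embedding $\alpha_x$ intertwines $\beta_x\alpha_x$ with $\alpha_x\beta_x$. It maps $K_{\beta_x\alpha_x}$ onto $K_{\alpha_x\beta_x}$, because $\alpha_x\beta_x(W)\subset\alpha_x(W)\subset W$. It therefore induces a smooth map
$$\bar\alpha_x:\mathcal H(\beta_x\alpha_x)\to\mathcal H(\alpha_x\beta_x).$$
The map induced by $\beta_x$ is its inverse, since any $\phi$ induces the identity of $\mathcal H(\phi)$. Define $F_x=T'_x\,\bar\alpha_x\,T_x^{-1}$.

Choose $w_0\in\{y_0\}\times\partial D^N$, and let $b_0=[w_0]\in B$. The point $w_0$ lies in no $K_\phi$, so it defines a section of the first bundle. Thus $x\mapsto T_x[w_0]$ is homotopic to the constant $b_0$, and, as maps of $x$,
$$F_x(b_0)\simeq T'_x[\alpha_x(w_0)].$$

By isotopy extension, write the isotopy from $\alpha_x\beta_x$ to $\theta$ as $g_{x,t}\alpha_x\beta_x$, where the $g_{x,t}$ form a smooth family of diffeomorphisms of $W$ with $g_{x,0}=\mathrm{id}$. Since $w_0\notin\beta_x(W)$, the point $g_{x,t}\alpha_x(w_0)$ lies outside the image of $g_{x,t}\alpha_x\beta_x$. It therefore defines a section of the second bundle. Consequently the $M$-component of $F_x(b_0)$ is homotopic to
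$$p\,g_{x,1}\alpha_x(w_0)\simeq p\,\alpha_x(w_0)\simeq\mu(x,y_0)\simeq x.\qquad ∎$$

### C. Lifting to the rotation group

We have little control over the sphere component of $F_x$. The next lemma shows that, for suitable $N$, its degree is all we need to know. The combination of (F3) and (F4) in the proof is familiar from the study of the EHP sequence [18, §1.5].

**Lemma 4.** *Let $Y$ be a connected finite complex of dimension $d$. Let $N\ge d+3$ be divisible by $2^{\varphi(d+1)}$. Suppose that $h:Y\times S^{N-1}\to S^{N-1}$ has degree one on each sphere. Then the pullback by $h$ of the principal $SO(N-1)$-bundle $SO(N)\to S^{N-1}$ is isomorphic to $Y\times SO(N)\to Y\times S^{N-1}$.*

*Proof.* Put $k=N-1$ and $V=SO(k+d+2)/SO(k)$, and let $i:S^k\to V$ be the inclusion. The bundle $SO(N)\to S^k$ is the pullback by $i$ of $SO(k+d+2)\to V$. It suffices to prove $i\circ h\simeq i\circ\mathrm{pr}$, where $\mathrm{pr}$ is the projection to $S^k$. The space $V$ is $(k-1)$-connected and $k+d\le2k-2$. By (F1), it suffices to prove this stably.

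Stably, $(Y\times S^k)_+$ splits as $Y_+\vee\Sigma^kY_+$. Also $\{Y_+,S^k\}=0$, since $d<k$. Hence
$$[h]-[\mathrm{pr}]=\Sigma^kz\circ c,\qquad z\in\{Y_+,S^0\}, \tag{4}$$
where $c:(Y\times S^k)_+\to\Sigma^kY_+$ is the collapse. The class $z$ has degree zero at each point of $Y$, so it is represented by a map into the base point component of $\Omega^\infty\Sigma^\infty S^0$.

Consider the image of $t_*:\{Y_+,P_0^\infty\}\to\{Y_+,S^0\}$. It contains $2z$, because $t$ has degree $\pm2$ on the bottom cell. It contains an odd multiple of $z$, by the $2$-local splitting in (F4). Being a subgroup, it contains $z$.

By cellular approximation, $z$ factors through $t:P_0^d\to S^0$. Its composite with the next map in the cofibre sequence, $S^0\to\Sigma P_{-1}^d$, is therefore zero. By (F3), the $k$-fold suspension of that map is the bottom cell inclusion $S^k\to P_k^{k+d+1}$. By (F2), $i$ factors through this inclusion. Thus $i\circ\Sigma^kz=0$, and (4) finishes the proof. ∎

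### D. The characterization

**Theorem 1.** (Existence of error maps) *For a closed connected $n$-manifold $M$, the following are equivalent.*

1. *$M$ is a stably parallelizable H-space.*
2. *$M\times SO(N)\times S^1$ has a regular error map for every positive multiple $N$ of $2^{n+2}$.*
3. *$M\times Z$ has a regular error map for some closed connected manifold $Z$.*

*Proof.* Clearly 2 implies 3.

That 3 implies 1 is the classical argument [7]. Let $Q=M\times Z$. The maps $\mathrm d_1E(r,r):T_rQ\to T_{q_0}Q$ trivialize $TQ$, so $M$ is stably parallelizable. The multiplication $(r,q)\mapsto L_rL_{q_0}^{-1}(q)$ has $q_0$ as a two-sided unit. Thus $Q$ is an H-space, and so is its retract $M$.

Assume 1, and let $N$ be a positive multiple of $2^{n+2}$. Then $N\ge2n+4$. Since $\varphi(2n+2)\le n+2$, Lemma 4 applies with $d=2n+1$.

Take $B$, $b_0$ and $F_x$ from Lemma 3. As $N-1>n+1$, the group $H^{N-1}(B;\mathbb Z)$ is infinite cyclic, generated by the class of the sphere factor. Each $F_x$ acts on it by a sign, which is independent of $x$. After composing with a reflection of the sphere if necessary, this sign is $+1$.

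Write $M\times B=Y\times S^{N-1}$ with $Y=M\times M\times S^1$. The sphere component $h$ of $F:M\times B\to B$ has degree one on each sphere. Put
$$G=SO(N)\times S^1,\qquad Q=M\times G,$$
and regard $Q$ as a principal $SO(N-1)$-bundle over $B$. By Lemma 4, $F^*Q$ is isomorphic to $M\times Q$, and the isomorphism can be chosen smooth. It gives a smooth family of bundle maps $\hat F_x:Q\to Q$ covering $F_x$. A principal bundle map covering a diffeomorphism is a diffeomorphism.

Choose $q_0$ over $b_0$ and write $\hat F_x(q_0)=(a(x),b(x))\in M\times G$. By Lemma 3, $a\simeq\mathrm{id}$. For $(x,g)\in Q$, let $\Phi_{(x,g)}$ be $\hat F_x$ followed by left translation by $g$ in the second factor. Then
$$\Phi_{(x,g)}(q_0)=(a(x),\,g\,b(x)).$$
This is the diffeomorphism $(x,g)\mapsto(x,g\,b(x))$ followed by $a\times\mathrm{id}$, so it is a homotopy equivalence. Lemma 1 gives a regular error map on $Q$. ∎

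**Corollary 1.** *A simply connected finite complex $X$ is an H-space if and only if, for some compact connected Lie group $G$, the product $X\times G$ is homotopy equivalent to a closed manifold with a regular error map.*

*Proof.* If such a manifold exists, then $X$ is a homotopy retract of an H-space, and hence an H-space.

Conversely, a simply connected finite H-space satisfies Poincaré duality and has trivial Spivak normal fibration [19], [20]. This means that the boundary $R$ of a smooth regular neighbourhood of $X$ in a large Euclidean space is homotopy equivalent to $X\times S^k$ for some $k$. As a two-sided hypersurface, $R$ is stably parallelizable.

Pull back $SO(k+1)\to S^k$ to $R$. The total space $M$ is closed and homotopy equivalent to the H-space $X\times SO(k+1)$. It is stably parallelizable, because the vertical tangent bundle of a principal bundle is trivial. Apply Theorem 1 to $M$. ∎

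*Remark 1:* For every odd prime $\ell$, Harper [10] constructs a simply connected finite H-space with $\ell$-torsion in its integral homology. Simply connected Lie groups have no such torsion for $\ell\ge7$. Passing to universal covers, we see that Corollary 1 gives infinitely many closed manifolds with regular error maps that are not homotopy equivalent to any product of a Lie group with copies of $S^7$ and $\mathbb{RP}^7$.

*Remark 2:* Theorem 1 is an existence result. We make no claim that $N=2^{n+2}$ is the smallest possible choice, or that $\mathrm d_2E$ is invertible.

## IV. AGAT for an SMS

With a regular error map, the design of [1] gives a unique smooth control at every state. We include the short argument.

A *navigation function* is a Morse function $\psi$ with a single local minimum. One exists on every closed connected manifold, with its minimum at any prescribed point $q_0$. For $k_p,k_d>0$, consider
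$$\nabla_{\dot E}\dot E=-k_p\operatorname{grad}\psi(E)-k_d\dot E. \tag{5}$$
By [2], the basin of attraction of $(q_0,0)$ is open, dense and of full measure. This equilibrium is locally exponentially stable, since the Hessian of $\psi$ at $q_0$ is positive definite.

**Theorem 2.** (AGAT) *Let $Q$ be a closed Riemannian manifold with a regular error map $E$, and let $\psi$ be a navigation function with minimum $q_0$. Let $r:[0,\infty)\to Q$ be smooth with bounded velocity. Apply to (1) the control*
$$u=(\mathrm d_1E)^{-1}\Big(-k_p\operatorname{grad}\psi(E)-k_d\dot E-\mathrm d_2E(\nabla_{\dot r}\dot r)-(\nabla\mathrm dE)(\zeta,\zeta)\Big), \tag{6}$$
*where $\zeta=(\dot\gamma,\dot r)$, $\dot E=\mathrm dE(\zeta)$, and $E$ and its derivatives are evaluated at $(\gamma,r)$. Then the error satisfies (5). From an open dense set of full measure in $TQ$, the state $(\gamma,\dot\gamma)$ approaches $(r,\dot r)$ exponentially.*

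*Proof.* The covariant chain rule gives
$$\nabla_{\dot E}\dot E=\mathrm d_1E(u)+\mathrm d_2E(\nabla_{\dot r}\dot r)+(\nabla\mathrm dE)(\zeta,\zeta).$$
Substituting (6) gives (5), whose solutions exist for all $t\ge0$. For fixed $(r,\dot r)$, the map $(\gamma,\dot\gamma)\mapsto(E,\dot E)$ is a diffeomorphism of $TQ$. At $t=0$ it pulls the basin of (5) back to an open dense set of full measure.

Finally, $\gamma=L_r(E)$. Hence $(\gamma,\dot\gamma)$ is a smooth function of $(E,\dot E,r,\dot r)$, and it equals $(r,\dot r)$ when $(E,\dot E)=(q_0,0)$. This function is Lipschitz on compact sets. Since $Q$ is compact and $\dot r$ is bounded, exponential convergence of the error gives exponential tracking. ∎

*Remark 3:* Let the SMS evolve on a closed stably parallelizable H-space $M$, with any kinetic energy metric. Give $Q=M\times G$, where $G=SO(2^{n+2})\times S^1$, a product metric, and take $r=(\gamma_{ref},1)$. The $M$-component of (6) is applied to the system, and the $G$-component drives a simulated rigid body and rotor inside the controller. Theorems 1 and 2 give AGAT of $\gamma_{ref}$. Here "almost-global" refers to the joint initial state in $TM\times TG$.

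## V. AGAT for an SMS on a Principal Bundle over a Sphere

We now give a family of manifolds on which no extra factor is needed. They are known to be H-spaces [8], [9].

### A. Preliminaries

Let $s\ge2$ and $m=4s-1$. The group $Sp(s)$ acts orthogonally and transitively on $S=S^m$. Fix $e\in S$ and an odd integer $k=2j+1\ge1$. For $y,w,z\in S$, define
$$\sigma_yz=2\langle y,z\rangle y-z,\qquad f_y(w)=(\sigma_w\sigma_y)^jw,\qquad A_y=(\sigma_y\sigma_e)^j.$$
The map $f_y$ multiplies by $k$ the angle from $y$ along each great circle through $y$. Write $f=f_e$. For every orthogonal matrix $R$,
$$f_{Ry}(Rw)=Rf_y(w),\qquad f_y(y)=y,\qquad A_yy=f(y). \tag{7}$$
The manifold
$$M_{s,k}=\{(y,g)\in S\times Sp(s):ge=f(y)\}$$
is the principal $Sp(s-1)$-bundle obtained by pulling back $Sp(s)\to S$ along the degree $k$ map $f$.

**Lemma 5.** *The maps $(y,w)\mapsto A_yf_y(w)$ and $(y,w)\mapsto f(w)$ from $S\times S$ to $S$ are homotopic relative to the diagonal $\Delta$.*

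*Proof.* The two maps agree on $\Delta\cup(\{e\}\times S)$. The product $S\times S$ is obtained from this set by attaching one $2m$-cell. It is enough to show that their difference class $\delta\in\pi_{2m}(S^m)$ vanishes.

We first work stably. An element of
$$\{(S\times S)_+,S\}\cong\mathbb Z\oplus\mathbb Z\oplus\{S^m,S^0\}$$
is determined by its two degrees and its stable Hopf construction. Since $m$ is odd, $(y,z)\mapsto\sigma_yz$ has degrees $2$ and $-1$. Up to sign, its stable Hopf construction is the image under the $J$-homomorphism of $y\mapsto\sigma_y\sigma_e$. This is zero: $-\sigma_y$ is the reflection in $y^\perp$, and in $O(m+2)$ these reflections extend over $S^{m+1}$, in which $S^m$ is null-homotopic.

Consequently $[\sigma_ab]=2[a]-[b]$ stably, for all maps $a,b:S\times S\to S$. Applying this repeatedly,
$$[A_yf_y(w)]=2j[y]+2j([w]-[y])+[w]=k[w]=[f(w)].$$
Hence $\delta$ is stably zero.

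It remains to see that stabilization is injective on the finite group $\pi_{2m}(S^m)$. By the EHP sequence [21], the kernel of the first suspension is generated by the Whitehead product $[\iota_m,\eta_m]$. This vanishes for $m\equiv3\pmod4$ [22]. The kernel of the second suspension is generated by $[\iota_{m+1},\iota_{m+1}]$, which has infinite order, so it meets the image of a finite group trivially. All later suspensions are isomorphisms. Thus $\delta=0$. ∎

### B. The error map

**Theorem 3.** (Error maps without extension) *For every $s\ge2$ and every odd $k\ge1$, the manifold $M_{s,k}$ has a regular error map. Hence Theorem 2 applies on $M_{s,k}$ with no internal controller state.*

*Proof.* For $r=(y,g)\in M_{s,k}$, put $\rho_r=A_y^{-1}g\in SO(m+1)$. By (7), $\rho_re=y$ and
$$A_yf_y(\rho_rz)=A_y\rho_rf(z)=gf(z).$$
Take the homotopy of Lemma 5 to be smooth, and evaluate it at $(y,\rho_rz)$. This gives a path $c_{r,z}$ from $gf(z)$ to $f(\rho_rz)$, which is constant when $z=e$.

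Fix a principal connection on $Sp(s)\to S$, with parallel transport $\operatorname{Par}$. Define
$$L_r(z,g')=\big(\rho_rz,\ \operatorname{Par}_{c_{r,z}}(gg')\big).$$
Here $gg'$ lies over $gf(z)$, so the right side belongs to $M_{s,k}$. The map $L_r$ is $Sp(s-1)$-equivariant and covers the rotation $\rho_r$, so it is a diffeomorphism. It depends smoothly on $r$, and $L_r(e,1)=(y,g)=r$. ∎

## VI. Examples

### A. The spherical pendulum

The sphere $S^2$ is not an H-space. By Theorem 1, no product $S^2\times Z$ with $Z$ closed has a regular error map. The map used for $S^2$ in [1] takes values in a great circle, so its transport map has rank at most one. No other choice removes all such degeneracies. This does not rule out AGAT on $S^2$ by other means, such as [5].

By contrast, every smooth homotopy $7$-sphere is a stably parallelizable H-space, and Remark 3 applies to it.

### B. A ten-dimensional manifold that is not homogeneous

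The manifold $M_{2,7}$ is the example of Hilton and Roitberg [8]. We consider instead
$$M_{2,3}=\big\{(y,g)\in S^7\times Sp(2):\ ge=(4\langle y,e\rangle^2-1)y-2\langle y,e\rangle e\big\}.$$
It has a regular error map by Theorem 3. The following shows that it lies outside the scope of [4] and [5].

**Proposition 1.** *$M_{2,3}$ is not homotopy equivalent to a homogeneous space of a compact Lie group.*

*Proof.* The manifold is $2$-connected with $\pi_3=\mathbb Z$. Since $\pi_6(S^3)=\mathbb Z/12$ and $\pi_6(Sp(2))=0$, the homotopy sequence of the pullback bundle gives $\pi_6(M_{2,3})=\mathbb Z/3$.

Suppose $G/K\simeq M_{2,3}$. As $G/K$ is simply connected, we may take $G$ compact, simply connected and of least dimension. Then $K$ is connected and simply connected, hence semisimple, and $\pi_3(G)\to\pi_3(G/K)$ is onto. Write $G=G_1\times G'$, where $G_1$ is simple and $\pi_3(G_1)\to\pi_3(G/K)$ is injective.

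The normal subgroup $G_1\cap K$ of $K$ is finite. Otherwise it would contain a simple factor whose $\pi_3$ injects into $\pi_3(G_1)$ and maps to zero in $\pi_3(G/K)$. Thus $\dim G_1\le10$, which leaves three cases.

- If $G_1=Sp(2)$, it acts transitively and $G/K=Sp(2)$. Then $\pi_6(G/K)=0$, a contradiction.
- If $G_1=SU(3)$, its orbit space is $G'/K'$, where $K'$ is the projection of $K$. This is a simply connected closed surface with finite $\pi_2=\pi_1(K')$, which is impossible.
- If $G_1=S^3$, the projection $K\to G_1$ is onto or trivial. If it is onto, then $G'$ is transitive, contradicting minimality. Hence $G/K=S^3\times(G'/K)$, and $\pi_6(G/K)$ contains $\mathbb Z/12$, a contradiction. ∎

### C. Exotic tori

Our last example shows that the factor $Z$ in Theorem 1 cannot always be omitted, and that rotors alone do not suffice. Smoothing theory is used in a similar way in [26] to study mapping classes of exotic tori.

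**Theorem 4.** (Dependence on the smooth structure) *Let $M$ be a smooth manifold homeomorphic to $T^n$, with $n\ge5$, and let $l\ge0$. Then $M\times T^l$ has a regular error map if and only if $M$ is diffeomorphic to $T^n$.*

*Proof.* The standard torus has the group error. For the converse we use two known facts about tori $T$ of dimension at least five.

First, concordance classes of smooth structures on $T$ correspond bijectively to $[T,\mathrm{Top}/O]$, with the standard structure as zero. This correspondence is natural under diffeomorphisms and under products with smooth manifolds, and concordant structures are diffeomorphic [23]. Second, homotopic homeomorphisms of $T$ are concordant, by the topological rigidity of $T\times[0,1]$ relative to its boundary [23], [24].

Choose a homeomorphism $M\to T^n$, with class $\nu\in[T^n,\mathrm{Top}/O]$. Put $Q=M\times T^l$ and $T=T^{n+l}$. The product homeomorphism $h:Q\to T$ has class $\nu'$, the pullback of $\nu$ by the projection.

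Suppose $Q$ has a regular error map. Choose a smooth map $g:T\to Q$ homotopic to $h^{-1}$. Then
$$D(x,q)=\big(x,\ L_{g(x)}L_{q_0}^{-1}(q)\big)$$
is a diffeomorphism of $T\times Q$. An H-space multiplication induces addition on $\pi_1$, and tori are aspherical. Hence $(\mathrm{id}\times h)\circ D$ is homotopic, and so concordant, to $\tau\circ(\mathrm{id}\times h)$, where $\tau(x,y)=(x,x+y)$.

It follows that $\tau$ fixes the class of the smooth structure $T\times Q$ on $T\times T$. That is, the maps $(x,y)\mapsto\nu'(x+y)$ and $(x,y)\mapsto\nu'(y)$ are homotopic. Restricting to $y=0$ gives $\nu'=0$. Therefore $\nu=0$, and $M$ is diffeomorphic to $T^n$. ∎

*Remark 4:* Let $\Sigma$ be an exotic $7$-sphere. The manifold $M=T^7\#\Sigma$ is stably parallelizable and homeomorphic to $T^7$, but not diffeomorphic to it [25, §15A]. By Theorem 4, no $M\times T^l$ has a regular error map. By Theorem 1, $M\times SO(512)\times S^1$ has one.
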